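# FACETS OF THE KNAPSACK POLYTOPE FROM ARBITRARY SEED FACETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas and Zemel described the facets of the 0–1 knapsack polytope that extend a minimal cover inequality. Each new coefficient lies in a known interval of length at most 1, and the facets correspond to the vertices of a polyhedron with one constraint for each feasible set of undetermined variables. We extend this theorem beyond covers and reduce the constraint system. Let the seed be a facet of the polytope obtained by fixing some variables at zero, with nonnegative coprime integer coefficients, the largest being $k$. Then each new coefficient lies in an explicit interval of length at most $\max\{1,k-1\}$. Moreover, no constraint needs more terms than the largest weight of a seed variable. Both bounds are attained.

For a minimal cover whose weight exceeds the capacity by $\lambda$, constraints with at most $\lambda$ terms suffice. A most violated facet lifted from a given minimal cover can be found in time polynomial in $\lambda$ and the input length, however large the weights. When $\lambda$ is at most half the largest weight in the cover, we give an irredundant constraint system.

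## 1. Introduction and preliminaries

This paper concerns the facets of the knapsack polytope that extend a given lower-dimensional facet, called the seed. Our starting point is the characterization by Balas and Zemel [2] for seeds defined by minimal covers. We weaken its hypothesis and strengthen its conclusion. Only the lifting of variables fixed at zero is treated.

In § 2 we bound the lifted coefficients for an arbitrary seed. In § 3 we bound the number of variables that can interact in one lifting constraint. These bounds give the main result, Theorem 5 of § 4, from which we derive a bound on the number of lifted facets and a linear program for optimizing over them. In § 5 we obtain an irredundant description for minimal covers of small excess.

Let $N=\{1,\dots,n\}$ and
$$P=\operatorname{conv}\Big\{x\in\{0,1\}^N \;\Big|\; \sum_{j\in N}a_jx_j\le a_0\Big\},$$
where the data are positive integers and $a_j\le a_0$, so that $P$ is full-dimensional. We write $v(M)=\sum_{j\in M}v_j$. For $S\subseteq N$, let $P_S\subseteq R^S$ be obtained by fixing the variables outside $S$ at zero.

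A *seed* is a facet $\sum_{i\in S}c_ix_i\le c_0$ of $P_S$ whose coefficients $c_i$ are nonnegative integers with greatest common divisor 1. Every facet other than $x_i\ge0$ can be written in this form. Put
$$k=\max_{i\in S}c_i,\qquad \bar a=\max_{i\in S}a_i .$$
A *lifted facet* is a facet of $P$ of the form
$$\sum_{i\in S}c_ix_i+\sum_{j\in N-S}\alpha_jx_j\le c_0. \tag{1}$$
For integers $0\le z\le a_0$, the *lifting function* is
$$f(z)=c_0-\max\{c(X)\mid X\subseteq S,\ a(X)\le a_0-z\}.$$
It is nondecreasing, and $f(0)=0$. A set attaining the maximum is called *optimal for* $z$. Let $\mathcal M=\{M\subseteq N-S\mid a(M)\le a_0\}$ and $h_j=f(a_j)$.

*Sequential lifting* [13] orders $N-S$ and gives each $\alpha_j$ in turn the value
$$\min\{f(a(M)+a_j)-\alpha(M)\mid M\text{ consists of predecessors of }j,\ M\cup\{j\}\in\mathcal M\}.$$
It produces a lifted facet with integer coefficients.

A *minimal cover* is an inclusion-minimal set $S$ with $a(S)>a_0$. Its seed is $\sum_{i\in S}x_i\le|S|-1$. When $S$ is a minimal cover we take $S=\{1,\dots,s\}$ with $a_1\ge\dots\ge a_s$, and write
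$$\mu_h=a_1+\dots+a_h,\qquad \lambda=\mu_s-a_0,\qquad \rho=\max\{1,\lambda-a_1+a_2\}.$$
We call $\lambda$ the *excess*. Note that $\rho\le\lambda\le a_s$.

**Theorem 1** (Balas and Zemel [2, Theorem 9 and Corollary 9.1]). *Let $S$ be a minimal cover, $p_j=\max\{h\ge0\mid\mu_h\le a_j\}$, and $J_0=\{j\in N-S\mid h_j=p_j+1\}$. Then (1) is a facet if and only if $\alpha_j=p_j$ outside $J_0$ and $\alpha_j=p_j+\delta_j$ on $J_0$, where $\delta$ is a vertex of*
$$\{\delta\in R^{J_0}\mid \delta(M)\le f(a(M))-p(M)\ \text{ for all } M\in\mathcal M,\ M\subseteq J_0\}.$$
*All vertices lie in $[0,1]^{J_0}$, and the integer ones give the sequentially lifted facets.*

Later work has addressed the complexity of this class and the construction of particular members. Zemel [17] computes a sequentially lifted cover facet in time $O(ns)$. Hartvigsen and Zemel [9] show that testing the validity of a lifted cover inequality with fractional coefficients is co-NP-complete, and Chen and Zhu [5] show that recognizing knapsack facets is $D^p$-complete. Fractional liftings are constructed in [6], [8], [11] and [15]. Prasad, Vitercik, Balcan and Sandholm [15] prove their facet result by applying Theorem 1 with its full constraint system.

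For general seeds, the following is a case of a theorem of Zemel [16]; see also Peled [14]. We include the short proof.

**Proposition 1.** *Inequality (1) is valid for $P$ if and only if $\alpha$ belongs to*
$$\Lambda=\{\alpha\in R^{N-S}\mid \alpha(M)\le f(a(M)),\ M\in\mathcal M\}.$$
*It is a facet if and only if $\alpha$ is a vertex of $\Lambda$.*

**Proof.** Among feasible 0–1 points whose support outside $S$ is $M$, the largest left-hand side of (1) is $c_0-f(a(M))+\alpha(M)$. This proves the first statement. For $\alpha\in\Lambda$, call $M$ *tight* if $\alpha(M)=f(a(M))$.

Consider an equation satisfied on the face defined by (1). Since the seed is a facet, subtracting a multiple of the equation of (1) reduces it to the form $\sum_{j\in N-S}\beta_jx_j=0$. This holds on the face exactly when $\beta(M)=0$ for all tight $M$. Hence the face is a facet exactly when the incidence vectors of the tight sets span $R^{N-S}$. Q.E.D.

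In particular, at a vertex every $j\in N-S$ belongs to a tight set.

## 2. Bounds on the lifted coefficients

Define
$$\ell(z)=\min\{f(u+z)-f(u)\mid 0\le u\le a_0-z\},\qquad \pi_j=\ell(a_j).$$
This construction is known from sequence-independent lifting [8]. Clearly $0\le\ell\le f$. We bound the difference by
$$\omega=\min_{e\in S}\max\{c_e,\ k-c_e\}.$$
If $k=1$, then $\omega=1$. If $k\ge2$, coprimality gives an $e$ with $0<c_e<k$, so $\omega\le k-1$.

The knapsack value function is known to be nearly concave (see, for instance, [4]), and comparison with the linear relaxation would give the next lemma with $2k$ in place of $\omega$. An exchange argument gives more.

**Lemma 1.** *If $u,z\ge0$ and $u+z\le a_0$, then $f(u)+f(z)-f(u+z)\le\omega$.*

**Proof.** Let $X$ be optimal for $0$ and $Y$ optimal for $u+z$. Call a pair $(A,B)$ of subsets of $S$ *admissible* if $a(A)\le a_0-u$ and $a(B)\le a_0-z$. For an admissible pair,
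$$f(u)+f(z)-f(u+z)\le c(X)+c(Y)-c(A)-c(B).$$
We call the right-hand side the *loss* of the pair.

(a) Start from the admissible pair $(A,B)=(Y,X)$. Move the elements of $X-Y$ from $B$ to $A$, one at a time, as long as the pair stays admissible. If all can be moved, the loss is 0 and we are done.

Otherwise, let $i$ be the first element that cannot be moved, and delete it from $B$. Then $i\notin A\cup B$, $a(A)+a_i>a_0-u$, and
$$a(A)+a(B)+a_i=a(X)+a(Y)\le(a_0-u)+(a_0-z). \tag{2}$$
Hence $a(B)<a_0-z$.

In this procedure only the condition $a(A)\le a_0-u$ is required of the starting and intermediate pairs. The condition on $B$ holds at the end: it was just shown when an element is deleted, and otherwise $B=X\cap Y\subseteq Y$. Thus the final pair is admissible, with loss 0 or $c_i\le k$. This settles the case $k=1$.

(b) Let $k\ge2$, and fix $e\in S$. The seed has at least two positive coefficients, so its facet lies in neither $x_e=0$ nor $x_e=1$. We may therefore choose $X$ so that $e$ belongs to exactly one of $X,Y$. Carry out (a), and suppose that some $i$ is deleted.

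If $i=e$, the loss is $c_e$. Otherwise $e$ belongs to exactly one of $A,B$. Only admissibility and (2) are used below, so by symmetry assume $e\in A$. Put
$$A'=(A-\{e\})\cup\{i\},\qquad B'=B\cup\{e\}.$$
By (2), $a(A')\le a_0-u$ or $a(B')\le a_0-z$. In the first case $(A',B)$ is admissible with loss $c_e$. In the second, $(A,B')$ is admissible with loss $c_i-c_e\le k-c_e$. Q.E.D.

**Theorem 2.** *Every lifted facet satisfies*
$$\pi_j\le\alpha_j\le h_j\le\pi_j+\omega\le\pi_j+\max\{1,k-1\},\qquad j\in N-S.$$
*The numbers $\pi_j$ and $h_j$ are the best bounds that do not depend on the other items outside $S$. For every $k$ there is an instance with $h_j-\pi_j=\max\{1,k-1\}$.*

**Proof.** (a) The constraint for $\{j\}$ gives $\alpha_j\le h_j$. For a tight set $M$ containing $j$,
$$\alpha_j=f(a(M))-\alpha(M-\{j\})\ge f(a(M))-f(a(M)-a_j)\ge\pi_j.$$
Lemma 1 gives $h_j\le\pi_j+\omega$.

(b) Lifting $j$ first gives $\alpha_j=h_j$. If $\pi_j<h_j$, the minimum defining $\ell(a_j)$ is attained at some $u>0$. Lifting an item of weight $u$ first, and $j$ second, gives $\alpha_j=\pi_j$.

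(c) For $k=1$, take a cover with weights $2,2$, and $a_0=2$, $a_j=1$. Then $h_j=1$ and $\pi_j=0$.

For $k\ge2$, let $S$ have $k+1$ items with $c_i=k-1$ and $k$ items with $c_i=k$. Put $c_0=k(k-1)$, $a_i=2c_i$ and $a_0=2c_0$. The inequality $\sum c_ix_i\le c_0$ is valid. It holds with equality for any $k$ items of the first kind and for any $k-1$ of the second. These $2k+1$ points are linearly independent, so the inequality is a seed.

Let $a_j=2k-3$. Then $a_0-a_j=2(k-1)^2+1$, so $h_j=c_0-(k-1)^2=k-1$. No seed item has weight at most $a_j$, so $f(a_0-a_j)=f(a_0)$ and $\pi_j=0$. Q.E.D.

**Remark 1.** The function $f$ has at most $c_0+1\le k|S|+1$ steps, which can be found by dynamic programming over objective values. The minimum defining $\ell$ is attained at the left end of a step. Hence the bounds are computable in time polynomial in $k$ and the input length.

## 3. Critical sets

Put
$$W=\{z\in\{1,\dots,a_0\}\mid \ell(z)<f(z)\},\qquad J=\{j\in N-S\mid a_j\in W\},\qquad I=(N-S)-J.$$
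Call a nonempty set $M\in\mathcal M$ *critical* if
$$f(a(M))<f(a(M'))+f(a(M-M'))\quad\text{whenever }\emptyset\ne M'\subsetneq M. \tag{3}$$
Singletons are critical.

**Lemma 2.** *The constraints of the critical sets define $\Lambda$. Every nonempty proper subset of a critical set has its weight in $W$. In particular, critical sets with at least two elements lie in $J$.*

**Proof.** If (3) fails for $M'$, the constraints for $M'$ and $M-M'$ imply the one for $M$. Induction on $|M|$ gives the first statement. If (3) holds, then
$$\ell(a(M'))\le f(a(M))-f(a(M-M'))<f(a(M')).\qquad\text{Q.E.D.}$$

The next two proofs apply the pigeonhole principle to partial sums. This device is familiar from zero-sum problems and from proximity results in integer programming [7].

**Theorem 3.** *For every seed, a critical set has at most $\bar a$ elements.*

**Proof.** Let $M$ be critical, with $m=|M|\ge2$ and $U=a(M)$. Let $X$ be optimal for $0$, let $Y$ be optimal for $U$, and put $D=X-Y$.

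Let $u$ be the weight of a nonempty proper subset of $M$. There is no $E\subseteq D$ with
$$a(X-E)\le a_0-u,\qquad a(Y\cup E)\le a_0-(U-u), \tag{4}$$
since (4) gives $f(u)+f(U-u)\le 2c_0-c(X)-c(Y)=f(U)$, contrary to (3). Now (4) holds if $a(E)=u$. It also holds for $E=D$ if $a(D)\le u$, because $X-D\subseteq Y$. Therefore $u<a(D)$, and no subset of $D$ has weight $u$.

Order $M$ and $D$ arbitrarily, and let $0=u_0<u_1<\dots<u_{m-1}$ be the partial sums of the weights in $M$, omitting the total. From each $u_r$ subtract the largest partial sum of $D$ not exceeding it. Since $u_r<a(D)$, the remainder lies in $\{0,\dots,\bar a-1\}$.

If $m>\bar a$, two remainders coincide. The difference of the corresponding $u_r$ is then the weight both of a nonempty proper subset of $M$ and of a subset of $D$, a contradiction. Q.E.D.

For the rest of this section $S$ is a minimal cover. Put
$$t_0=0,\qquad t_h=\mu_h-\lambda+1\quad(1\le h\le s),\qquad t_h=t_s=a_0+1\quad(h>s).$$
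Note that $t_1\ge1$. An optimal set for $z$ is obtained by discarding the heaviest items of $S$, which gives the standard formula [1], [2]
$$f(z)\ge h\iff z\ge t_h\qquad(0\le z\le a_0,\ h\ge0). \tag{5}$$
The increments $t_{h+1}-t_h$ are nonincreasing for $h\ge1$. Hence
$$t_{q+r}-t_q\le t_{p+r}-t_p\qquad(1\le p\le q,\ r\ge0). \tag{6}$$
We call $z-t_{f(z)}$ the *offset* of $z$.

**Lemma 3.** *For a minimal cover, $W$ consists of the integers in the intervals $[t_p,\ t_{p+1}-t_1)$, $p=1,\dots,s-1$. Thus every $z\in W$ has offset less than $a_2-t_1\le\rho-1$, and $|W|\le(s-1)(\rho-1)$.*

**Proof.** Let $z\in W$ and $p=f(z)$. Choose $u$ with $f(u+z)<p+q$, where $q=f(u)$. Since $f$ is nondecreasing, $p,q\ge1$. By (5), $t_q+z\le u+z<t_{p+q}$. So (6) gives $z<t_{p+1}-t_1$.

Conversely, if $z$ lies in the $p$th interval, then $f(z+t_1)=p<f(z)+f(t_1)$, so $z\in W$. Finally, a nonempty $p$th interval has length $a_{p+1}-t_1\le a_2-t_1$. Q.E.D.

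Apart from their right endpoints, these are the intervals on which Gu, Nemhauser and Savelsbergh [8] modify $f$ to make it superadditive. Our $\rho$ is their $\rho_1$ whenever the latter is positive. Since $t_{p+1}-t_1\le\mu_p$, we have $J\subseteq J_0$. The inclusion can be strict, as the example in § 5 shows.

**Theorem 4.** *For a minimal cover, a critical set has at most $\rho$ elements.*

**Proof.** Suppose $M$ is critical and $m=|M|>\rho$, and put $U=a(M)$. Order $M$. Its partial sums $u_1<\dots<u_{m-1}$ lie in $W$ by Lemma 2. By Lemma 3, two of them, say $u<u'$, have the same offset.

Write $p=f(u)\ge1$ and $p+r=f(u')$. Then
$$w=u'-u=t_{p+r}-t_p$$
is the weight of a nonempty proper subset of $M$. By (6), $w\le t_{r+1}-t_1<t_{r+1}$, so $f(w)\le r$.

Let $q=f(U-w)$. Since $U-w\ge u$, we have $q\ge p$. By (5) and (6),
$$U\ge t_q+w=t_q+t_{p+r}-t_p\ge t_{q+r}.$$
Thus $f(U)\ge q+r\ge f(U-w)+f(w)$, contrary to (3). Q.E.D.

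## 4. Characterization of the lifted facets

**Theorem 5.** *Given a seed, let $\kappa=\rho$ if it is the seed of a minimal cover, and $\kappa=\bar a$ otherwise. Then (1) is a facet of $P$ if and only if*

(i) *$\alpha_j=\pi_j$ for $j\in I$, and $\alpha_j=\pi_j+\delta_j$ for $j\in J$; and*

(ii) *$\delta$ is a vertex of*
$$T=\{\delta\in R^J\mid \delta(M)\le f(a(M))-\pi(M)\ \text{ for } M\in\mathcal M,\ M\subseteq J,\ |M|\le\kappa\}.$$

*Every vertex of $T$ satisfies $0\le\delta_j\le\omega\le\max\{1,k-1\}$. The bound $\max\{1,k-1\}$ is attained for every $k$. For every $r\ge2$ there is an instance with $\bar a=\rho=r$ in which $\kappa$ cannot be replaced by $r-1$.*

**Proof.** By Lemma 2 and Theorems 3 and 4, every critical set is a singleton in $I$ or one of the sets listed in $T$. All constraints listed in $T$ are translates of constraints of $\Lambda$. Hence
$$\Lambda=\prod_{j\in I}(-\infty,h_j]\ \times\ \big((\pi_j)_{j\in J}+T\big).$$
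Since $h_j=\pi_j$ on $I$, Proposition 1 gives the characterization. The bounds on $\delta$, and their attainment, follow from Theorem 2.

For the last statement, take a cover with weights $r,r$, let $a_0=r$, and add $r$ items of weight 1. Then $\bar a=\rho=r$ and $f=1$ on $[1,r]$. The added items lie in $J$ and have $\pi_j=0$. The point with all $\delta_j=1/(r-1)$ is a vertex of the system restricted to $|M|\le r-1$. It violates $\delta(J)\le1$, so the corresponding inequality is not valid. Q.E.D.

For $k\le2$ we have $\omega=1$. The next corollary shows that the last assertion of Theorem 1 also carries over to these seeds.

**Corollary 5.1.** *If $k\le2$, a lifted facet is sequentially lifted from the seed if and only if $\alpha$ is integer.*

**Proof.** Only sufficiency needs proof. Let $\alpha$ be an integer vertex of $\Lambda$, and let $K=\{j\in N-S\mid\alpha_j=h_j\}$. Outside $K$ we have $\alpha_j=\pi_j$. Lift the elements of $K$ first and the others afterwards.

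Suppose all predecessors of $j$ have received their values in $\alpha$, and let $\beta_j$ be the value given to $j$. Since $\alpha\in\Lambda$, we have $\beta_j\ge\alpha_j$. If $j\in K$, then also $\beta_j\le h_j=\alpha_j$.

If $j\notin K$, take a smallest tight set $M$ containing $j$. If $M$ contained another $i\notin K$, then
$$\alpha(M-\{i\})=f(a(M))-\pi_i\ge f(a(M)-a_i),$$
so $M-\{i\}$ would be tight as well. Thus $M-\{j\}\subseteq K$, and $\beta_j\le f(a(M))-\alpha(M-\{j\})=\alpha_j$. Q.E.D.

By the *denominator* of a lifted facet we mean the least common denominator of its coefficients $\alpha_j$. The next proof adapts Bárány's volume argument for 0–1 polytopes (see [18]).

**Corollary 5.2.** *The denominators of all facets lifted from a given seed add up to at most $\kappa^{|J|}$. In particular, a minimal cover has at most $\rho^{|J|}$ lifted facets.*

**Proof.** We may assume $m=|J|\ge1$. At each vertex of $T$ choose $m$ linearly independent tight rows. By Cramer's rule their determinant is a multiple of the denominator $d$ of the facet. Together with the origin, the rows therefore span a simplex of volume at least $d/m!$.

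This simplex lies in the normal cone of the vertex, so different simplices have disjoint interiors. All of them lie in $\{y\ge0\mid y(J)\le\kappa\}$, which has volume $\kappa^m/m!$. Q.E.D.

Boyd [3] expresses knapsack separation through a network with $O(na_0)$ arcs. By Lemma 2, a similar network for lifting needs only the states in $W$.

**Corollary 5.3.** *The polyhedron $T$ is the projection of a polyhedron with $O(|J|(|W|+1))$ variables and constraints. For a minimal cover this size is $O(|J|s\rho)$. Given a minimal cover, each of the following can be done in time polynomial in $\rho$ and the input length:*

(a) *test whether a rational inequality (1) is valid;*

(b) *for rational $\bar x\ge0$, find a lifted facet whose left-hand side at $\bar x$ is largest.*

**Proof.** Write $J=\{j_1,\dots,j_m\}$ and $\alpha_j=\pi_j+\delta_j$. Take nodes $(r,w)$ with $0\le r\le m$ and $w\in W\cup\{0\}$. From $(r-1,w)$ draw an arc of length 0 to $(r,w)$. If $w+a_{j_r}\in W$, also draw an arc of length $\alpha_{j_r}$ to $(r,w+a_{j_r})$. Delete the nodes that cannot be reached from $(0,0)$, and impose
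$$y(0,0)=0,\qquad y(\text{head})\ge y(\text{tail})+\text{length}\quad\text{for each arc},$$
$$y(r-1,w)+\alpha_{j_r}\le f(w+a_{j_r})\quad\text{whenever }w+a_{j_r}\le a_0.$$

A path from $(0,0)$ to $(r,w)$ represents a subset of $\{j_1,\dots,j_r\}$ of weight $w$. So if $\delta\in T$, the longest path lengths satisfy this system. Conversely, by Lemma 2, every critical subset of $J$ with its last element removed is represented by a path. The system therefore implies all critical constraints on $J$, and its projection is $T$. Lemma 3 gives the size for minimal covers.

For (a), check $\alpha_j\le h_j$ on $I$ and compute the longest paths. For (b), maximize $\sum_{j\in J}\bar x_j\delta_j$ over $T$, and then maximize $\delta_{j_1},\dots,\delta_{j_m}$ in turn over the successive optimal faces. These linear programs are bounded because $\delta_j\le1$, and they end at a vertex. Q.E.D.

By [9], the dependence on $\rho$ in (a) cannot be reduced to a polynomial in $\log\rho$ unless P = NP.

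## 5. An irredundant description for minimal covers

Throughout this section $S$ is a minimal cover, so $h_j=\pi_j+1\ge1$ on $J$. Call $Q\subseteq N-S$ *dependent* if $a(Q)<t_{h(Q)}$. Equivalently, $Q\in\mathcal M$ and $f(a(Q))<h(Q)$. An inclusion-minimal dependent set is a *circuit*; it has at least two elements.

This notion of dependence is known from the description of the integer lifted facets; see [12] and [10, Theorem 2]. We determine when the circuits also govern the fractional ones.

**Lemma 4.** *Every circuit $Q$ is critical and satisfies $f(a(Q))=h(Q)-1$. Its constraint in $T$ is*
$$\delta(Q)\le|Q|-1, \tag{7}$$
*and this constraint is not implied by the others.*

**Proof.** For $\emptyset\ne Q'\subsetneq Q$, minimality gives
$$f(a(Q))<h(Q)\le f(a(Q'))+f(a(Q-Q')).$$
Thus $Q$ is critical and lies in $J$. For $j\in Q$, Lemma 1 gives
$$f(a(Q))\ge f(a(Q)-a_j)+h_j-1\ge h(Q)-1.$$
Hence equality holds, which yields (7). The point equal to 1 on $Q$ and sufficiently negative elsewhere violates only this constraint. Q.E.D.

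Let $\kappa^*$ be the largest $m\in\{1,\dots,s\}$ such that
$$\sum_{i=1}^m(a_i-a_m+1)\le\lambda,\qquad\text{or equivalently}\qquad t_m-1\le m(a_m-1). \tag{8}$$

**Theorem 6.** *Let $S$ be a minimal cover.*

(a) *Every circuit has at most $\kappa^*$ elements. If $\kappa^*\ge2$, this size is attained for a suitable choice of the items outside $S$.*

(b) *If*
$$a_2\le2(a_1-\lambda+1), \tag{9}$$
*then the inequalities $\delta_j\le1$, $j\in J$, and the circuit inequalities (7) form an irredundant description of $T$.*

(c) *If (9) fails, then for a suitable choice of the items outside $S$ these inequalities do not describe $T$.*

**Proof.** (a) Let $Q$ be a circuit, $m=|Q|$ and $H=h(Q)$. By Lemma 4, $m\le H\le s$. Let $\sigma_r$ be the sum of the last $r$ terms of $a_1,\dots,a_H$. Then $\sigma_r+\sigma_{r'}\le\sigma_{r+r'}$ for $r+r'\le H$.

For $j\in Q$ we have $H-h_j\ge m-1\ge1$. Since $Q-\{j\}$ is not dependent,
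$$a(Q)-a_j\ge t_{H-h_j}=t_H-\sigma_{h_j}\ge t_H-a_m-\sigma_{h_j-1}.$$
Sum over $j\in Q$ and use $a(Q)\le t_H-1$ to obtain
$$(m-1)(t_H-1)\ge mt_H-ma_m-\sigma_{H-m}.$$
Since $t_H=t_m+\sigma_{H-m}$, this is (8).

Conversely, let $m=\kappa^*\ge2$. By (8) there are $m$ integers in $[0,a_m-1]$ with sum $t_m-1$. For $1\le i<m$, any $i$ of them have sum at least
$$t_m-1-(m-i)(a_m-1)\ge t_i.$$
In particular each lies in $[t_1,t_2)$. Items with these weights have $h_j=1$ and form a circuit.

(b) Condition (9) says that $a_2-t_1\le t_1$. We first show that no circuit $Q$ has its weight in $W$. Take $j\in Q$, and put $p=h_j$ and $q=h(Q)-h_j$. By minimality and (6),
$$a(Q)\ge t_p+t_q\ge t_{p+q-1}+t_1.$$
Since $f(a(Q))=p+q-1$, the offset of $a(Q)$ is at least $t_1\ge a_2-t_1$. By Lemma 3, $a(Q)\notin W$.

By Lemma 2, no critical set properly contains a circuit. A critical set $M\subseteq J$ is therefore either a circuit or not dependent. In the second case its constraint follows from the bounds $\delta_j\le1$, because
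$$|M|=h(M)-\pi(M)\le f(a(M))-\pi(M).$$
So the stated inequalities describe $T$. The circuit inequalities are irredundant by Lemma 4. For the bound $\delta_j\le1$, take $\delta_j=2$ and all other coordinates sufficiently negative.

(c) If (9) fails, then $3t_1<t_2$. Let $N-S$ consist of three items of weight $t_1$. The circuits are the three pairs, while $T$ has the constraint $\delta(J)\le1$. The point $(\frac12,\frac12,\frac12)$ satisfies the bounds and the circuit inequalities but is not in $T$. Q.E.D.

**Remark 2.** Condition (9) holds whenever $\lambda\le a_1/2$, and hence for every minimal cover with $a_s\le a_1/2$. Under (9), Theorem 5 and Corollary 5.2 hold with $\kappa=\kappa^*$. If the weights in $S$ are distinct, (8) gives $\kappa^*(\kappa^*+1)\le2\lambda$.

**Example.** Let $a_0=3593$ and
$$(a_1,\dots,a_{10})=(1000,999,998,600,997,997,998,1996,999,2995).$$
The set $S=\{1,2,3,4\}$ is a minimal cover with $\lambda=4$, $\rho=3$ and $\kappa^*=2$, and (9) holds. We have
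$$(t_1,t_2,t_3,t_4)=(997,1996,2994,3594),\qquad W=\{997,998,1996\}.$$

Theorem 1 places all six remaining variables in $J_0$. Theorem 5 fixes $\alpha_9=1$ and $\alpha_{10}=3$, leaving $J=\{5,6,7,8\}$. By Theorem 6 only pairs need to be examined, and the circuits are all pairs in $J$ except $\{7,8\}$. The vertices of $T$ are
$$(1,0,0,0),\quad(0,1,0,0),\quad(0,0,1,1),\quad(\tfrac12,\tfrac12,\tfrac12,\tfrac12).$$
The first three give the sequentially lifted facets. The last gives
$$x_1+x_2+x_3+x_4+\tfrac12(x_5+x_6+x_7)+\tfrac32x_8+x_9+3x_{10}\le3.$$
For this cover, constraints on singletons and pairs suffice whatever further items are added.
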